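\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\uu}{\mathrm{u}}
\newcommand{\cc}{\mathrm{c}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
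\DeclareMathOperator{\val}{val}
\allowdisplaybreaks

\title{Minimax Regret in Terms of the Gradients at the Comparator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent regret bounds for $L$-smooth convex losses are expressed through the gradients $\xi_t=\nabla f_t(u_t)$ at the comparator. We determine the best dimension-free bound of this kind. For arbitrary prescribed inner products among the vectors $u_t$ and $\xi_t$, the minimax dynamic regret on $\R^d$ is, up to an explicit error term,
\[
\frac L2\,\min\Big\{\tr\Sigma:\ \Sigma\succeq (u_t-\xi_t/L)(u_t-\xi_t/L)^\top\text{ for all }t\Big\}-\frac1{2L}\sum_t\norm{\xi_t}^2 .
\]
A second semidefinite program gives the value on general convex domains. Both values are exact when amortized over repetitions. The algorithms use one gradient per round, and the lower bounds hold for randomized learners that see each loss in full. As applications, we obtain the exact minimax regret for gradient variation at the comparator and for all bounded shift-invariant quadratic statistics. We also show that an unconstrained learner can compete with hints built from \emph{future} gradients, which is impossible under constraints.
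\end{abstract}

\section{Introduction}

In online convex optimization \citep{zinkevich}, a learner picks a point $w_t$ in a closed convex set $\cW\subseteq\R^d$ at each round $t\in[T]$ and then pays $f_t(w_t)$. Its \emph{dynamic regret} against $u_1,\ldots,u_T\in\cW$ is
\[
\reg_T(u_{1:T})=\sum_{t=1}^T f_t(w_t)-\sum_{t=1}^T f_t(u_t),
\]
and the static regret $\reg_T(u)$ is the case $u_t\equiv u$. Throughout, $0\in\cW$, and every $f_t$ is convex and $L$-smooth on $\R^d$ with $L>0$. We write $g_t=\nabla f_t(w_t)$ for the gradient that the learner observes and $\xi_t=\nabla f_t(u_t)$ for the gradient at the comparator.

\subsection{Gradient Variation at the Comparator}

Smooth losses allow regret far below the worst case when the comparator has small loss \citep{srebro} or when the losses change slowly \citep{chiang}. Slow change is traditionally measured by $V_T^+=\sum_{t\ge2}\sup_w\norm{\nabla f_t(w)-\nabla f_{t-1}(w)}^2$. It is exploited through optimism, in which the learner acts on a prediction of the next gradient \citep{rakhlin}. Recent developments include \citet{xie} and \citet{yu}.

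\citet{zhao} observed that the supremum can be dropped. With $V_T(u)=\sum_{t\ge2}\norm{\xi_t-\xi_{t-1}}^2$, their parameter-free algorithms on $\R^d$ guarantee
\begin{equation}\label{eq:source}
\reg_T(u)\le\widetilde O\big(\norm u\sqrt{V_T(u)}+L\norm u^2\big),
\end{equation}
plus terms that account for the unknown scales. The learner never observes $\xi_t$. The discrepancy $g_t-\xi_t$ is paid for by a negative Bregman term, as in \citet{yan}. The same argument yields small-loss bounds through $\sum_t\norm{\xi_t}^2$, and it applies to moving comparators. Thus the sequence $(u_t,\xi_t)_t$ suffices to bound the regret, however the losses behave elsewhere.

\subsection{Optimality of Problem-Dependent Bounds}

The sums $\sum_t\norm{\xi_t-\xi_{t-1}}^2$ and $\sum_t\norm{\xi_t}^2$ are only two of many statistics of this sequence. They appear because they are the errors of two natural predictions. This leaves open which other statistics control the regret, and whether prediction is the right principle at all. Even the term $L\norm u^2$ in \eqref{eq:source} needs an explanation, since for $V_T^+$ it disappears once the learner sees the whole loss function \citep{jc}.

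For linear losses, minimax values are well understood in several basic games \citep{abernethy,mcmahan}. Achievability of a data-dependent bound can also be expressed through martingale inequalities \citep{foster15,foster17}, which then have to be established for each bound separately. In offline smooth optimization, exact worst cases are available through convex interpolation \citep{taylor,drori}. We know of no comparable description for online bounds based on the unobserved vectors $\xi_t$. This leads to the following question.
\begin{center}
\emph{What is the smallest regret that can be guaranteed\\ in terms of the comparators and the gradients at them?}
\end{center}

\subsection{Our Contributions}

We answer this question for dimension-free bounds that depend on the inner products among the vectors $u_t$ and $\xi_t$. No stationarity or other structure is assumed of these vectors.

\paragraph{The minimax value.}
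Let $y_t=u_t-\xi_t/L$ be the result of one gradient step from the comparator. Let $N(y)^2$ be the least sum of squared semi-axes of a centered ellipsoid containing $y_1,\ldots,y_T$. On $\R^d$ the value is
\[
\frac L2N(y)^2-\frac1{2L}\sum_t\norm{\xi_t}^2 .
\]
On general convex domains it is a semidefinite program of the same shape. It is attained by a new algorithm that mixes current and stale estimates of the comparators (Theorem~\ref{thm:constrained}).

\paragraph{Matching lower bounds.}
Our main result, Theorem~\ref{thm:main}, shows that neither value can be improved, even with randomization and full information. The key step is a converse to the Bregman argument behind \eqref{eq:source}. We construct smooth convex losses that have the prescribed gradients at the comparator, up to a small perturbation, and reveal nothing about those gradients beyond what a linear loss would.

\paragraph{Consequences.}
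We compute the exact minimax regret for bounded shift-invariant quadratic statistics (Theorem~\ref{thm:shift}). For gradient variation, the term $L\norm u^2$ in \eqref{eq:source} turns out to be necessary even with full information. For other statistics, the standard optimistic guarantee loses an unbounded factor (Table~\ref{tab}). On $\R^d$, the prediction error can be replaced by the leave-one-out error of any fixed linear smoother, including one that uses future rounds (Corollary~\ref{cor:loo}).

\begin{table}[t]
\centering
\caption{Leading term of the static regret when $\norm u\le D$, the statistic is at most $V$, and $V/(LD)^2\to\infty$. Sequences are padded with zeros. ``Optimism'' is the usual guarantee of optimistic gradient descent with the hint that the statistic suggests. The minimax constants in the first three rows are sharp.}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.5}
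\begin{tabular}{l|c|c|c}
\hline
\textbf{Statistic} & \textbf{Optimism} & \textbf{Minimax, convex sets} & \textbf{Minimax, $\R^d$}\\ \hline
$\sum_t\norm{\xi_t-\xi_{t-1}}^2$ & $D\sqrt V$ & $D\sqrt V$ & $D\sqrt{V/2}$\\
squared $k$-th differences & $D\sqrt V$ & $D\sqrt V$ & $D\sqrt{V/\binom{2k}{k}}$\\
$\sum_t\norm{\xi_t+\cdots+\xi_{t-k+1}}^2$ & $D\sqrt V$ & $D\sqrt{V/k}$ & $D\sqrt{V/k}$\\
$\sum_i\norm{\xi_{2i}-\xi_{2i-1}}^2$ & none & unbounded in $T$ & $O(D\sqrt V)$\\ \hline
\end{tabular}
\end{table}

\paragraph{Scope.}
As usual in a minimax statement, the learner knows the class of instances. Here that means it knows the inner products, or a convex set containing them. Section~\ref{sec:future} gives a parameter-free version of the leading terms on $\R^d$. The lower bounds use dimension exponential in $T$, so they do not exclude better dimension-dependent bounds.

\paragraph{Notations.}
For a sequence $v=(v_t)_t$ of vectors, $\norm v_2^2=\sum_t\norm{v_t}^2$, and $\norm v_\op^2$ is the largest eigenvalue of $\sum_tv_tv_t^\top$. Matrices carry the trace inner product, and $\dagger$ denotes the pseudoinverse. The subscript $\uu$ refers to the unconstrained setting $\cW=\R^d$. The subscript $\cc$ refers to the worst case over closed convex $\cW\ni0$. The symbol $\bullet$ stands for either.

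\paragraph{Organization.}
Section~\ref{sec:warm} gives the unconstrained upper bound. Section~\ref{sec:minimax} treats general domains and the lower bounds. Section~\ref{sec:app} contains the applications, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Warm Up: An Ellipsoid Bound for Unconstrained Learning}\label{sec:warm}

\subsection{Profiles}

An \emph{instance} consists of losses $f_{1:T}$ and comparators $u_{1:T}$ in $\cW$. A \emph{profile} is a sequence $\pi=(\bar u_t,\bar\xi_t)_{t\le T}$ of vectors in some $\R^n$. From now on we put
\[
y_t=\bar u_t-\bar\xi_t/L .
\]
An instance is the \emph{image of $\pi$ under} $X_\star\in\R^{d\times n}$ if $u_t=X_\star\bar u_t$ and $\xi_t=X_\star\bar\xi_t$ for all $t$. It \emph{has profile $\pi$} if the $2T$ vectors $u_t,\xi_t$ have the same Gram matrix as $\bar u_t,\bar\xi_t$. In that case it is an image of $\pi$ under a map with $\norm{X_\star}_\op\le1$. A learner that knows $\pi$ knows the shape of the sequence $(u_t,\xi_t)_t$, but not its orientation.

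Our upper bounds use smoothness only through the following inequality \citep[Theorem~2.1.5]{nesterov}:
\begin{align}
f_t(w_t)-f_t(u_t)&\le\inner{g_t,w_t-u_t}-\frac{\norm{g_t-\xi_t}^2}{2L}\notag\\
&=\inner{g_t,w_t-(u_t-\xi_t/L)}-\frac{\norm{g_t}^2+\norm{\xi_t}^2}{2L}.\label{eq:basic}
\end{align}
The second form suggests that the learner should track the moving point $u_t-\xi_t/L$, even when the comparator is fixed.

\subsection{The Upper Bound}

Define
\begin{equation}\label{eq:Vu}
N(y)^2=\min\{\tr\Sigma:\ \Sigma\succeq y_ty_t^\top\ \ \forall t\},\qquad
\cV_\uu(\pi)=\frac L2N(y)^2-\frac{\norm{\bar\xi}_2^2}{2L}.
\end{equation}
The quantity $N$ is a factorization norm that also occurs in differential privacy \citep{edmonds}. It depends only on inner products, satisfies $N(y)\le\norm y_2$, and equals $\norm u$ on a constant sequence $(u,\ldots,u)$.

\begin{theorem}[Unconstrained upper bound]\label{thm:unconstrained}
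Suppose that $\Sigma\succeq y_ty_t^\top$ for all $t$, and play
$w_t=-\frac1L\sum_{s<t}(y_s^\top\Sigma^\dagger y_t)\,g_s$.
On every image of $\pi$ under a map $X_\star$,
\begin{equation}\label{eq:upper}
\reg_T(u_{1:T})\le\frac L2\tr(X_\star\Sigma X_\star^\top)-\frac{\norm\xi_2^2}{2L}.
\end{equation}
With the optimal $\Sigma$, the regret is at most $\cV_\uu(\pi)$ on every instance with profile $\pi$.
\end{theorem}

The ingredients of this theorem are known. The update is gradient descent on a linear predictor \citep{clw}, with features indexed by time as in \citet{zhang}, \citet{jo} and \citet{jroc}. Our point is to apply it to $y$ with the best possible features.

For a fixed comparator with $\norm{\bar u}\le D$, the triangle inequality $N(y)\le D+N(\bar\xi)/L$ gives
\begin{equation}\label{eq:static}
\cV_\uu(\pi)\le D\,N(\bar\xi)+\frac{LD^2}2-\frac{\norm{\bar\xi}_2^2-N(\bar\xi)^2}{2L}.
\end{equation}
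Orthogonal gradients have $N(\bar\xi)=\norm{\bar\xi}_2$, and then \eqref{eq:static} is the familiar bound for gradient descent. Correlations decrease $N(\bar\xi)$ and create a negative term.

\section{The Minimax Regret}\label{sec:minimax}

\subsection{An Algorithm for General Convex Domains}

The learner of Theorem~\ref{thm:unconstrained} keeps an estimate $X_{t-1}$ of $X_\star$ and plays $X_{t-1}y_t$. This point need not lie in $\cW$. Suppose that we know a finite set $U\subset\R^n$ with $X_\star U\subseteq\cW$. Unless stated otherwise, $U=\{\bar u_1,\ldots,\bar u_T\}$. We keep the estimates in the closed convex set
\[
\cX=\{X\in\R^{d\times n}:XU\subseteq\cW\}
\]
and play averages of the feasible points $X_rv$ with $r<t$ and $v\in U$.

Let $\lambda_t$ be a probability distribution on pairs $(r,v)\in\{0,\ldots,t-1\}\times U$, and define
\[
y_{ts}=y_t-\E_{(r,v)\sim\lambda_t}\big[\mathbf 1\{r\ge s\}\,v\big],\qquad
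C_{rs}=\sum_{t\ge s}y_{tr}y_{ts}^\top\quad(r\le s).
\]
Thus $y_{ts}$ is the part of the target $y_t$ on which the play at time $t$ ignores the update made at time $s$. Note that $y_{ts}=y_t$ for $s\ge t$. The constrained value is
\begin{equation}\label{eq:Vc}
\cV_\cc(\pi)=\frac L2\min_{\lambda,\Sigma}\{\tr\Sigma:\ \Sigma\succeq C_{ss}\ \ \forall s\}-\frac{\norm{\bar\xi}_2^2}{2L}.
\end{equation}
Since $y_{ts}$ is affine in $\lambda$, Schur complements turn this into a semidefinite program.

\begin{algorithm}[t]
\caption{Mixing stale estimates}\label{alg}
\textbf{Input:} profile $\pi$, set $U$, distributions $\lambda_{1:T}$, matrix $\Sigma$ with $\Sigma\succ C_{ss}$ for all $s$\\
\textbf{Initialize:} $X_0=0$\\
\For{$t=1,\ldots,T$}{
Play $w_t=\E_{(r,v)\sim\lambda_t}[X_rv]$ and observe $g_t$\\
If $t<T$, find $X_t\in\cX$ such that $\inner{X-X_t,F_t}\ge0$ for all $X\in\cX$, where
\[
F_t=LX_t\Sigma+\sum_{r\le t}g_ry_r^\top-L\sum_{r\le t}(X_r-X_{r-1})\,C_{r,t+1}
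\]
}
\end{algorithm}

\begin{theorem}[Constrained upper bound]\label{thm:constrained}
Algorithm~\ref{alg} is well defined and plays in $\cW$. It satisfies \eqref{eq:upper} on every image of $\pi$ under a map $X_\star\in\cX$. Hence, for each $\zeta>0$, suitable inputs give regret at most $\cV_\cc(\pi)+\zeta$ on every domain and every instance with profile $\pi$.
\end{theorem}

Without its last sum, the condition defining $X_t$ would be that of follow-the-regularized-leader. The last sum cancels the interactions between updates made at different times. Each round solves one strongly monotone affine variational inequality.

The learner does not need to know the profile exactly. Both values depend only on the Gram matrix $\Gamma$ of the profile, and a convex class is no harder than its worst member.

\begin{proposition}\label{prop:convex}
Let $\mathcal G$ be a compact convex set of $2T\times2T$ Gram matrices, and let $\zeta>0$. In either setting, a single first-order learner has regret at most $\sup_{\Gamma\in\mathcal G}\cV_\bullet(\Gamma)+\zeta$ on all instances with Gram matrix in $\mathcal G$.
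\end{proposition}

\subsection{Matching Lower Bounds}

An instance \emph{matches $\pi$ within $\Delta$} if there are $o\in\cW$ and vectors $\xi_t'$ such that $(u_t-o,\xi_t')_t$ has the Gram matrix of $\pi$ and
\[
L\norm o^2\le\Delta,\qquad \norm{\xi-\xi'}_2^2\le L\Delta .
\]
The tolerance $\Delta$ has the units of regret. Define
\[
\cR_\bullet(\pi,\Delta)=\sup_{d,\cW}\ \inf_{\text{learners}}\ \sup_{\text{instances matching $\pi$ within $\Delta$}}\E\big[\reg_T(u_{1:T})\big],
\]
with $\cW=\R^d$ in the unconstrained setting. Instances are fixed in advance. The learner knows $\pi,\Delta,L$ and $\cW$, may randomize, and sees all of $f_t$ after round $t$.

The lower bound starts from the dual of \eqref{eq:Vu} and \eqref{eq:Vc}. A \emph{decomposition} is an isometric embedding of $\R^n$ into an orthogonal sum $H=H_1\oplus\cdots\oplus H_T$ of Euclidean spaces. We identify vectors with their images. Write $\Pi_s$ for the projection onto $H_s$, and $\Pi_{\le r}=\sum_{s\le r}\Pi_s$, so that $\Pi_{\le0}=0$. One should think of $H_s$ as the directions revealed at time $s$. The points available to the learner at time $t$ are then
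\[
\cK_t^\uu=\Pi_{\le t-1}H,\qquad
\cK_t^\cc=\conv\{\Pi_{\le r}\bar u_k:\ 0\le r<t,\ k\in[T]\}.
\]

\begin{lemma}[Dual form]\label{lem:dual}
With the maximum taken over decompositions,
\[
\cV_\bullet(\pi)=\frac L2\max\sum_t\dist(\Pi_{\le t}y_t,\cK_t^\bullet)^2-\frac{\norm{\bar\xi}_2^2}{2L}.
\]
In particular, $N(y)^2=\max\sum_t\norm{\Pi_ty_t}^2$.
\end{lemma}

A \emph{scenario} for $\pi$ is a decomposition together with vectors $\bar g_t\in\Pi_{\le t}H$. Its value is the right side of \eqref{eq:basic} under best play:
\[
\val_\bullet=\sum_t\Big(\inf_{v\in\cK_t^\bullet}\inner{\bar g_t,v-\bar u_t}-\frac{\norm{\bar g_t-\bar\xi_t}^2}{2L}\Big).
\]

\begin{proposition}[Realization]\label{prop:real}
Fix a scenario and put $e_t=\bar\xi_t-\bar g_t$. If
\[
\Delta>8\log_2(2T)\,\norm e_\op\,N(\bar u-e/L),
\]
then $\cR_\bullet(\pi,\Delta)\ge\val_\bullet-\Delta$.
\end{proposition}

\paragraph{Hiding the future in a convex function.}
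The difficulty is that $\bar\xi_t$ may involve directions revealed long after time $t$. The loss $f_t$ must have this gradient at the comparator, and yet the learner sees all of $f_t$.

We place a copy of the scenario along each branch of a tree, and build one function that has the right gradient at the comparator of \emph{every} branch. This function is the squared distance to a polytope with one generating point per branch. It exists once the prescribed gradients satisfy a monotonicity condition. We enforce that condition by giving each branch one private coordinate, and a maximal inequality shows that this coordinate can be small.

For the main theorem, fix a decomposition that attains $N(y)$ and put
\[
\beta=\norm{\bar\xi}_\op+L\max_t\norm{\Pi_ty_t},\qquad S=LN(y)^2+\norm{\bar\xi}_2^2/L .
\]
One always has $\beta\le2\norm{\bar\xi}_\op+L\max_t\norm{\bar u_t}$. The number $S$ is the scale of the two terms of $\cV_\uu$. Let $\pi^m$ be the profile made of $m$ consecutive copies of $\pi$ in mutually orthogonal subspaces.

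\begin{theorem}[Minimax regret]\label{thm:main}
Let $\pi$ be any profile.
\begin{enumerate}
\item[(i)] For every $\Delta>16\log_2(2T)\,\beta N(y)$,
\[
\cV_\uu(\pi)-\Delta\ \le\ \cR_\uu(\pi,\Delta)\ \le\ \cV_\uu(\pi)+3\sqrt{S\Delta}+2\Delta .
\]
\item[(ii)] If $\Delta_m/m\to0$ and $\Delta_m/(\sqrt m\log m)\to\infty$, then in both settings
\[
\lim_{m\to\infty}\frac{\cR_\bullet(\pi^m,\Delta_m)}m=\cV_\bullet(\pi).
\]
\end{enumerate}
The upper bounds need only deterministic learners that observe $\nabla f_t(w_t)$.
\end{theorem}

The gap in (i) can be made $o(S)$ as soon as $\beta\log T=o(LN(y))$, that is, when the profile is spread over many directions. The theorem also constrains bounds that are not quadratic. Suppose that some function $\Phi$ of the Gram matrix is an attainable regret bound in every dimension. Then $\Phi\ge\cV_\uu(\pi)-\Delta$ on some instance that matches $\pi$ within $\Delta$.

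\begin{corollary}[Static regret]\label{cor:static}
For every $\bar\xi\ne0$ and $D\ge0$, there is a fixed comparator $\bar u$ of norm $D$ for which \eqref{eq:static} is an equality and $\beta\le(2+LD/N(\bar\xi))\norm{\bar\xi}_\op$.
\end{corollary}

For example, let $L$ and $\norm{\bar\xi}_\op$ be of order one, and let $D$ and $N(\bar\xi)$ be of order $\sqrt T$. In this scaling the terms $DN(\bar\xi)$ and $LD^2$ are both of order $T$. Theorem~\ref{thm:main} identifies \eqref{eq:static} as the minimax regret up to $O(T^{3/4}\sqrt{\log T})$.

\begin{remark}
Some tolerance is necessary. Take $T=2$, $\bar u=0$, $\norm{\bar\xi_2}=1$ and $\bar\xi_1=\bar\xi_2/2$, so that $\cV_\uu=-1/(8L)$. If $\Delta=0$, the learner reads $\xi_2$ from $\nabla f_1(0)$ and has regret at most $-1/(2L)$.

Some knowledge of the profile is also necessary. In dimension one, $N(\xi)=\max_t|\xi_t|$, although random signs force regret of order $\sqrt T$. So no single learner attains $\cV_\uu$ for all profiles at once.
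\end{remark}

\section{Applications}\label{sec:app}

We now turn to static regret and to classes defined by a single statistic.

\subsection{Gradient Variation and Other Shift-Invariant Statistics}

Write $\int$ for the average over $\omega\in[-\pi,\pi]$, put $z=e^{i\omega}$, and let $\hat v=\sum_tv_tz^t$. Let $q\ge0$ be a bounded, even, measurable function of $\omega$ that is not almost everywhere zero. Define
\[
V^q(u)=\int q\,\norm{\hat\xi}^2 .
\]
The weight $q=1$ gives $\sum_t\norm{\xi_t}^2$. The weight $q=|1-z|^2$ gives $\norm{\xi_1}^2+V_T(u)+\norm{\xi_T}^2$.

Let $\cR^q_\bullet(D,V)$ be the supremum over $T$ of the minimax regret on instances with $\norm u\le D$ and $V^q(u)\le V$. This definition has no tolerance. For a weight $p$, put
\[
\kappa_\uu(p)=\int p,\qquad
\kappa_\cc(p)=\inf\Big\{\int p\,|\hat a|^2:\ a_0+\cdots+a_j\ge1\text{ for all }j\ge0\Big\},
\]
where $a=(a_0,a_1,\ldots)$ ranges over finitely supported real sequences.

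\begin{theorem}\label{thm:shift}
For all $D,V>0$, in both settings, and with the convention $1/0=\infty$,
\[
\cR_\bullet^q(D,V)=\inf_{\gamma>0}\Big\{\frac{D^2}{2\kappa_\bullet(p_\gamma)}+\frac{\gamma V}2\Big\},
\qquad p_\gamma=\frac{\gamma q}{1+L\gamma q}.
\]
In particular, if $\kappa=\kappa_\bullet(q)>0$, then
\[
D\sqrt{V/\kappa}\ \le\ \cR_\bullet^q(D,V)\ \le\ D\sqrt{V/\kappa}+\frac{\norm q_\infty}{2\kappa}LD^2 .
\]
\end{theorem}

The first three rows of Table~\ref{tab} follow by evaluating $\kappa_\bullet(q)$; see Appendix~\ref{app:examples}. For gradient variation the whole trade-off is explicit.

\begin{corollary}[Gradient variation]\label{cor:gv}
For $q=|1-z|^2$,
\begin{align*}
\cR^q_\uu(D,V)&=\min_{0<\eta<1/L}\Big\{\frac{D^2}{2\eta}+\frac{\eta(2-\eta L)}{8(1-\eta L)^2}V\Big\},\\
\cR^q_\cc(D,V)&=\min_{0<\eta<1/L}\Big\{\frac{D^2}{2\eta}+\frac{\eta}{2(1-\eta L)^2}V\Big\}.
\end{align*}
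\end{corollary}

Both values decrease to $LD^2/2$ as $V\to0$. The quadratic term in \eqref{eq:source} is therefore the cost of measuring variation at a single point, and full information does not remove it.

\subsection{Hints from the Future}\label{sec:future}

Optimism compares $\xi_t$ with a prediction from earlier rounds. On $\R^d$, the prediction may use later rounds too.

\begin{corollary}[Leave-one-out bound]\label{cor:loo}
Let $A$ be a $T\times T$ matrix with zero diagonal, let $K=1+\max_t\sum_sA_{ts}^2$, and let $\gamma>0$. There is a first-order learner on $\R^d$ such that, for all losses and all $u$,
\[
\reg_T(u)\le\frac{\norm u^2}{2\gamma}+\frac\gamma2\sum_t\Big\lVert\xi_t-\sum_{s\ne t}A_{ts}\xi_s\Big\rVert^2+\frac{KL}2\norm u^2 .
\]
\end{corollary}

Taking $A_{t,t-1}=1$ gives a tuned form of \eqref{eq:source}. For $T=2m$ we may instead let rounds $2i-1$ and $2i$ predict each other. If $\norm u\le D$ and $\sum_i\norm{\xi_{2i}-\xi_{2i-1}}^2\le V$, the regret is then at most $D\sqrt{2V}+LD^2$. So every other term of $V_T(u)$ can be deleted. For linear losses, related cancellations underlie the ZigZag algorithm \citep{foster17} and alternating gradient descent \citep{bailey}.

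This fails under constraints. Let $\cW=[-m^{-1/2},m^{-1/2}]^m$, and let rounds $2i-1$ and $2i$ both have the loss $w\mapsto\sigma_iw^{(i)}$, with independent uniform signs $\sigma_i$. On each pair, the learner's expected loss is at least $-m^{-1/2}$, while the best vertex has loss $-2m^{-1/2}$. The regret is at least $\sqrt{T/2}$, although $V=0$ and $D=1$. \citet{zhao} point out that the standard reduction from constrained to unconstrained learning damages optimistic guarantees. For leave-one-out guarantees, no reduction can avoid such damage.

\paragraph{A parameter-free version.}
The optimistic reduction of \citet{cutkosky}, in the fully adaptive form given by \citet{zhao}, has a guarantee of the form
\begin{equation}\label{eq:opt}
\sum_t\inner{g_t,w_t-u}\le A_T(u)+B_T(u)\sqrt{\Big[\sum_t\big(\norm{g_t-h_t}^2-\norm{h_t}^2\big)\Big]_+}
\end{equation}
for hints $h_t$, with $B_T(u)=\widetilde O(\norm u)$. The negative term is discarded in the proof of \eqref{eq:source}. Keeping it gives the following.

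\begin{proposition}\label{prop:pf}
Let $Q\succeq0$ be a $T\times T$ matrix with $Q_{tt}\ge1$ for all $t$. Any algorithm satisfying \eqref{eq:opt}, run with $h_t=-\sum_{s<t}Q_{st}g_s$, has
\[
\reg_T(u)\le A_T(u)+B_T(u)\sqrt{\sum_{s,t}Q_{st}\inner{\xi_s,\xi_t}}+\frac L2\norm Q_\op B_T(u)^2 .
\]
\end{proposition}

This applies to $Q=(I-A)^\top(I-A)$ and to the Toeplitz matrix of $q/\kappa_\uu(q)$. Hence the leading terms in the last column of Table~\ref{tab} are attained, up to logarithms, without knowledge of $D$, $V$ or $L$.

\section{Conclusion}\label{sec:conclusion}

We have expressed the dimension-free minimax regret for smooth convex losses as a semidefinite program in the comparators and the gradients at them. One gradient per round suffices to attain it. The formula determines the exact price of gradient variation at the comparator, and it shows that unconstrained learners can exploit structure that constrained learners cannot.

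Three questions remain. The first is how the value changes in fixed dimension or under strong convexity. The second is whether the constrained value admits an a priori error bound for a single copy, as in Theorem~\ref{thm:main}(i). The third is the exact cost of adapting to a nonconvex family of profiles.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2008)]{abernethy} J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. \emph{COLT}, 2008.
\bibitem[Bailey et~al.(2020)]{bailey} J.~Bailey, G.~Gidel, and G.~Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. \emph{COLT}, 2020.
\bibitem[Cesa-Bianchi et~al.(1996)]{clw} N.~Cesa-Bianchi, P.~Long, and M.~Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks}, 1996.
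\bibitem[Chiang et~al.(2012)]{chiang} C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. \emph{COLT}, 2012.
\bibitem[Cutkosky(2019)]{cutkosky} A.~Cutkosky. Combining online learning guarantees. \emph{COLT}, 2019.
\bibitem[Drori(2017)]{drori} Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 2017.
\bibitem[Edmonds et~al.(2020)]{edmonds} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. \emph{STOC}, 2020.
\bibitem[Foster et~al.(2015)]{foster15} D.~Foster, A.~Rakhlin, and K.~Sridharan. Adaptive online learning. \emph{NIPS}, 2015.
\bibitem[Foster et~al.(2017)]{foster17} D.~Foster, A.~Rakhlin, and K.~Sridharan. ZigZag: A new approach to adaptive online learning. \emph{COLT}, 2017.
\bibitem[Jacobsen and Cutkosky(2022)]{jc} A.~Jacobsen and A.~Cutkosky. Parameter-free mirror descent. \emph{COLT}, 2022.
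\bibitem[Jacobsen and Orabona(2024)]{jo} A.~Jacobsen and F.~Orabona. An equivalence between static and dynamic regret minimization. \emph{NeurIPS}, 2024.
\bibitem[Jacobsen et~al.(2025)]{jroc} A.~Jacobsen, A.~Rudi, F.~Orabona, and N.~Cesa-Bianchi. Dynamic regret reduces to kernelized static regret. \emph{NeurIPS}, 2025.
\bibitem[Kinderlehrer and Stampacchia(1980)]{ks} D.~Kinderlehrer and G.~Stampacchia. \emph{An Introduction to Variational Inequalities and Their Applications}. Academic Press, 1980.
\bibitem[McMahan and Orabona(2014)]{mcmahan} H.~B. McMahan and F.~Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. \emph{COLT}, 2014.
\bibitem[Nesterov(2018)]{nesterov} Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem[Rakhlin and Sridharan(2013)]{rakhlin} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
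\bibitem[Srebro et~al.(2010)]{srebro} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. \emph{NIPS}, 2010.
\bibitem[Taylor et~al.(2017)]{taylor} A.~Taylor, J.~Hendrickx, and F.~Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. \emph{Mathematical Programming}, 2017.
\bibitem[Xie et~al.(2026)]{xie} Y.-F. Xie, S.~Wang, P.~Zhao, and Z.-H. Zhou. Online learning with gradient-variation interval regret. arXiv:2606.03831, 2026.
\bibitem[Yan et~al.(2024)]{yan} Y.-H. Yan, P.~Zhao, and Z.-H. Zhou. A simple and optimal approach for universal online learning with gradient variations. \emph{NeurIPS}, 2024.
\bibitem[Yu and Zhao(2026)]{yu} H.~Yu and P.~Zhao. A simple and unified method for gradient-variation regret. arXiv:2610.26473, 2026.
\bibitem[Yuen et~al.(1975)]{yuen} H.~Yuen, R.~Kennedy, and M.~Lax. Optimum testing of multiple hypotheses in quantum detection theory. \emph{IEEE Transactions on Information Theory}, 1975.
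\bibitem[Zhang et~al.(2023)]{zhang} Z.~Zhang, A.~Cutkosky, and I.~Paschalidis. Unconstrained dynamic regret via sparse coding. \emph{NeurIPS}, 2023.
\bibitem[Zhao et~al.(2026)]{zhao} Y.~Zhao, A.~Jacobsen, N.~Cesa-Bianchi, and P.~Zhao. Gradient-variation regret bounds for unconstrained online learning. \emph{COLT}, 2026. arXiv:2604.11151.
\bibitem[Zinkevich(2003)]{zinkevich} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:warm}}

\subsection{Proof of Theorem~\ref{thm:unconstrained}}

Put $\varphi_t=(\Sigma^\dagger)^{1/2}y_t$ and $W=X_\star\Sigma^{1/2}$. The inequality $\Sigma\succeq y_ty_t^\top$ implies that $y_t$ lies in the range of $\Sigma$ and that $\norm{\varphi_t}\le1$. Hence $u_t-\xi_t/L=X_\star y_t=W\varphi_t$.

Let $Z=\sum_tg_t\varphi_t^\top$. Expanding its Frobenius norm gives
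\[
\sum_t\inner{g_t,w_t}=-\frac1{2L}\Big(\norm Z_F^2-\sum_t\norm{g_t}^2\norm{\varphi_t}^2\Big)\le\frac{\norm g_2^2-\norm Z_F^2}{2L}.
\]
Summing \eqref{eq:basic}, we obtain
\[
\reg_T(u_{1:T})+\frac{\norm\xi_2^2}{2L}\le-\inner{Z,W}-\frac{\norm Z_F^2}{2L}\le\frac L2\norm W_F^2=\frac L2\tr(X_\star\Sigma X_\star^\top).
\]
If $\norm{X_\star}_\op\le1$, the trace is at most $\tr\Sigma$. \qed

\section{Proofs for Section~\ref{sec:minimax}}

\subsection{Proof of Theorem~\ref{thm:constrained}}

As a function of $X_t$, the matrix $F_t$ is affine, with linear part $X\mapsto LX(\Sigma-C_{t,t+1})$. For $v\ne0$, the Cauchy--Schwarz inequality gives
\[
v^\top C_{t,t+1}v\le\sqrt{v^\top C_{tt}v\cdot v^\top C_{t+1,t+1}v}<v^\top\Sigma v .
\]
So this map is strongly monotone. A strongly monotone affine variational inequality on a nonempty closed convex set has a unique solution \citep[Chapter~II]{ks}. Thus $X_t$ is well defined. Since $0\in\cX$, all the estimates lie in $\cX$, and $w_t\in\cW$ by convexity.

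For the analysis, set $X_T=X_\star$, $F_0=0$ and $Z_s=X_s-X_{s-1}$. Since $X_r=\sum_{s\le r}Z_s$, we have
\[
X_\star y_t-w_t=\sum_{s=1}^TZ_sy_{ts}.
\]
Use $y_{ts}=y_t$ for $s>t$, and apply $-\inner{g,x}-\norm g^2/(2L)\le\frac L2\norm x^2$ to the remaining terms. Then \eqref{eq:basic} gives
\[
\reg_T(u_{1:T})+\frac{\norm\xi_2^2}{2L}\le\frac L2\sum_t\Big\lVert\sum_{s\le t}Z_sy_{ts}\Big\rVert^2-\sum_s\Big\langle Z_s,\sum_{t<s}g_ty_t^\top\Big\rangle .
\]
Expanding the squares,
\[
\sum_t\Big\lVert\sum_{s\le t}Z_sy_{ts}\Big\rVert^2=\sum_s\inner{Z_s,Z_sC_{ss}}+2\sum_s\Big\langle Z_s,\sum_{r<s}Z_rC_{rs}\Big\rangle .
\]
Since $C_{ss}\preceq\Sigma$, telescoping gives
\[
\sum_s\inner{Z_s,Z_sC_{ss}}\le\sum_s\inner{Z_s,Z_s\Sigma}=\tr(X_\star\Sigma X_\star^\top)-2\sum_s\inner{Z_s,X_{s-1}\Sigma}.
\]
Combining the last three displays,
\[
\reg_T(u_{1:T})+\frac{\norm\xi_2^2}{2L}\le\frac L2\tr(X_\star\Sigma X_\star^\top)-\sum_{s=1}^T\inner{X_s-X_{s-1},F_{s-1}}.
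\]
Each term of the last sum is nonnegative because $X_s\in\cX$. This proves \eqref{eq:upper}.

For the final claim, take an optimal pair in \eqref{eq:Vc} and add a small multiple of the identity to $\Sigma$. \qed

\medskip
The last step shows more generally that non-strict inequalities $\Sigma\succeq C_{ss}$ suffice, at arbitrarily small cost, whenever $X_\star$ ranges over a bounded set. We use this below.

\subsection{Proof of Proposition~\ref{prop:convex}}

Let $\pi_0$ be the profile whose $2T$ vectors form the standard basis of $\R^{2T}$. Every instance is an image of $\pi_0$, and $X_\star^\top X_\star=\Gamma$ is its Gram matrix.

For $\pi_0$, write $Y_s=y_sy_s^\top$ in the unconstrained setting and $Y_s=C_{ss}$ in the constrained setting. Let $\mathcal S$ be the set of $\Sigma$ such that, for some $\lambda$, we have $\Sigma\succ Y_s$ for all $s$. This set is convex. The right side of \eqref{eq:upper} is a function $b(\Sigma,\Gamma)$ that is affine in each argument. Since $\mathcal G$ is compact and convex, the minimax theorem gives
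\[
\inf_{\Sigma\in\mathcal S}\max_{\Gamma\in\mathcal G}b(\Sigma,\Gamma)=\max_{\Gamma\in\mathcal G}\inf_{\Sigma\in\mathcal S}b(\Sigma,\Gamma).
\]

It remains to show that $\inf_{\Sigma\in\mathcal S}b(\Sigma,\Gamma)\le\cV_\bullet(\Gamma)$. Write $\Gamma=X^\top X$ with $X$ surjective. Take $\lambda$ and $\Sigma_0$ that are strictly feasible and nearly optimal for the profile $X\pi_0$, so that $\Sigma_0\succ XY_sX^\top$. Put
\[
\Sigma=X^\dagger\Sigma_0(X^\dagger)^\top+\alpha(I-X^\dagger X).
\]
Then $X\Sigma X^\top=\Sigma_0$. The form $\Sigma-Y_s$ is positive definite on $(\ker X)^\perp$, and therefore on the whole space once $\alpha$ is large. Hence $\Sigma\in\mathcal S$. \qed

\subsection{Proof of Lemma~\ref{lem:dual}}

For symmetric matrices $Y_1,\ldots,Y_T$, semidefinite duality gives
\begin{equation}\label{eq:sdp}
\min\{\tr\Sigma:\Sigma\succeq Y_s\ \forall s\}=\max\Big\{\sum_s\tr(M_sY_s):\ M_s\succeq0,\ \sum_sM_s=I\Big\},
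\end{equation}
since both programs are strictly feasible. This pair of programs is classical in quantum detection theory \citep{yuen}.

Every decomposition gives a feasible $M$ through $v^\top M_sv=\norm{\Pi_sv}^2$. Conversely, every feasible $M$ arises in this way from the Naimark embedding $v\mapsto(M_1^{1/2}v,\ldots,M_T^{1/2}v)$. Taking $Y_s=y_sy_s^\top$ shows that $N(y)^2=\max\sum_t\norm{\Pi_ty_t}^2$. This proves the unconstrained claim, because $\norm{\Pi_ty_t}=\dist(\Pi_{\le t}y_t,\cK_t^\uu)$. It also proves the triangle inequality for $N$.

Now take $Y_s=C_{ss}$. The objective on the right of \eqref{eq:sdp} is linear in $M$ and convex in $\lambda$, and both variables range over compact convex sets. We may therefore exchange $\min_\lambda$ and $\max_M$. For a fixed decomposition,
\[
\sum_s\tr(M_sC_{ss})=\sum_t\sum_{s\le t}\norm{\Pi_sy_{ts}}^2=\sum_t\big\lVert\Pi_{\le t}y_t-\E_{(r,v)\sim\lambda_t}[\Pi_{\le r}v]\big\rVert^2 .
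\]
The minimum over $\lambda$ is $\sum_t\dist(\Pi_{\le t}y_t,\cK_t^\cc)^2$. \qed

\subsection{Proof of Proposition~\ref{prop:real}}

Put $x_t=\bar u_t-e_t/L$. For an interval $I$ write $\Pi_I=\sum_{s\in I}\Pi_s$, and define
\[
\mu_t=\max_{r\in[T]}|\inner{e_t,\Pi_{[r,T]}x_t}| .
\]

\paragraph{Step 1: a maximal inequality.}
We use the dyadic argument of Rademacher and Menshov. Let $\ell=1+\lfloor\log_2T\rfloor$. For $0\le j<\ell$, cut $[T]$ into consecutive blocks of length $2^j$, starting from the right end and discarding any remainder. Every suffix $[r,T]$ is a disjoint union of at most $\ell$ blocks. Hence
\[
\mu_t^2\le\ell\sum_{\text{blocks }I}\inner{\Pi_Ie_t,x_t}^2 .
\]
Let $\Sigma$ attain $N(x)$. For each block $I$,
\[
\sum_t\inner{\Pi_Ie_t,x_t}^2\le\sum_te_t^\top\Pi_I\Sigma\Pi_Ie_t\le\norm e_\op^2\tr(\Pi_I\Sigma).
\]
Blocks of the same length are disjoint, so their traces sum to at most $\tr\Sigma$. Therefore
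\[
\norm\mu_2\le\ell\,\norm e_\op N(x)<\Delta/8 .
\]
Set $\delta=\sqrt{\Delta/L}$ and $c_t=4\mu_t/\delta$. Then
\begin{equation}\label{eq:c}
\norm c_2\le L\delta/2,\qquad\text{and hence}\qquad c_t(\delta-c_t/L)\ge c_t\delta/2=2\mu_t .
\end{equation}

\paragraph{Step 2: a tree of copies.}
Fix an integer $B\ge3$. Let $\nu_1,\ldots,\nu_B$ be unit vectors that sum to zero and have pairwise inner products $-1/(B-1)$. Let $\varepsilon_\tau$ be orthonormal vectors indexed by the words $\tau$ over $[B]$ of length less than $T$. For $\sigma\in[B]^T$, define an isometry on $H$ by
\[
J_\sigma v=\sum_{s=1}^T(\Pi_sv)\otimes\varepsilon_{\sigma_{1:s-1}}\otimes\nu_{\sigma_s}.
\]
If $\sigma$ and $\sigma'$ first differ at position $r$, then
\begin{equation}\label{eq:tree}
\inner{J_\sigma v,J_{\sigma'}v'}=\inner{v,\Pi_{\le r-1}v'}-\frac{\inner{v,\Pi_rv'}}{B-1}.
\end{equation}
Adjoin orthonormal vectors $z_\sigma$ that are orthogonal to all these images, and call the resulting space $\R^d$. Put
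\[
u_t^\sigma=J_\sigma\bar u_t+\delta z_\sigma,\qquad
e_t^\sigma=J_\sigma e_t+c_tz_\sigma,\qquad
x_t^\sigma=u_t^\sigma-e_t^\sigma/L .
\]

\paragraph{Step 3: the losses.}
Let $\cC_t=\conv\{x_t^{\sigma'}:\sigma'\in[B]^T\}$ and define
\[
f_t^\sigma(w)=\inner{J_\sigma\bar g_t,w}+\frac L2\dist(w,\cC_t)^2 .
\]
This function is convex and $L$-smooth. Its second term does not depend on $\sigma$. Its first term depends only on $\sigma_{1:t}$, because $\bar g_t\in\Pi_{\le t}H$.

Suppose that $\sigma'$ first differs from $\sigma$ at position $r$. We have $|\inner{e_t,\Pi_rx_t}|\le2\mu_t$, so \eqref{eq:tree}, \eqref{eq:c} and $B\ge3$ give
\[
\inner{e_t^\sigma,x_t^\sigma-x_t^{\sigma'}}
=\inner{e_t,\Pi_{[r,T]}x_t}+\frac{\inner{e_t,\Pi_rx_t}}{B-1}+c_t\Big(\delta-\frac{c_t}L\Big)\ge-\mu_t-\mu_t+2\mu_t=0 .
\]
Since $u_t^\sigma-x_t^\sigma=e_t^\sigma/L$, this says that $x_t^\sigma$ is the projection of $u_t^\sigma$ onto $\cC_t$. Consequently,
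\begin{equation}\label{eq:values}
\nabla f_t^\sigma(u_t^\sigma)=J_\sigma\bar\xi_t+c_tz_\sigma,\qquad
f_t^\sigma(u_t^\sigma)=\inner{\bar g_t,\bar u_t}+\frac{\norm{e_t}^2+c_t^2}{2L}.
\end{equation}

In the constrained setting, let $\cW$ be the convex hull of $0$, all the points $\delta z_{\sigma'}$ and all the points $u_k^{\sigma'}$. This set does not depend on $\sigma$. In both settings, the instance indexed by $\sigma$ matches $\pi$ within $\Delta$: take $o=\delta z_\sigma$ and $\xi_t'=J_\sigma\bar\xi_t$, and note that $\norm c_2^2\le L\Delta/4$.

\paragraph{Step 4: the regret.}
Draw $\sigma$ uniformly and fix the learner's random seed. Then $w_t$ is a function of $\sigma_{1:t-1}$. The distance term is nonnegative and the vectors $\nu_i$ sum to zero, so
\[
\E[f_t^\sigma(w_t)\mid\sigma_{1:t-1}]\ge\inner{h_t,w_t},\qquad h_t=J_\sigma\Pi_{\le t-1}\bar g_t .
\]

In the unconstrained setting we may assume that $\val_\uu$ is finite. This forces $\bar g_t\in H_t$. Then $h_t=0$ and $\inf_{v\in\cK_t^\uu}\inner{\bar g_t,v}=0$.

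In the constrained setting, it suffices to evaluate $\inner{h_t,\cdot}$ at the points that generate $\cW$. It vanishes at $0$ and at each $\delta z_{\sigma'}$, and we have $0\in\cK_t^\cc$. By \eqref{eq:tree}, its value at $u_k^{\sigma'}$ is within $\norm{\bar g_t}\norm{\bar u_k}/(B-1)$ of $\inner{\bar g_t,\Pi_{\le r}\bar u_k}$ for some $0\le r<t$.

In both settings, therefore,
\[
\E f_t^\sigma(w_t)\ge\inf_{v\in\cK_t^\bullet}\inner{\bar g_t,v}-O(1/B),
\]
where the constant depends only on the scenario. By \eqref{eq:values}, the expected regret is at least $\val_\bullet-\Delta/8-O(1/B)$. For large $B$ this is at least $\val_\bullet-\Delta$. The bound holds for every seed, so every randomized learner has at least this expected regret on one of the instances. \qed

\begin{remark}
The losses can be made Lipschitz. Replace $\frac L2r^2$, where $r=\dist(w,\cC_t)$, by the Huber function that is quadratic for $r\le(\norm{e_t}^2+c_t^2)^{1/2}/L$. The new term is the Moreau envelope of a multiple of the distance. It is thus convex, $L$-smooth and nonnegative, and \eqref{eq:values} is unchanged.
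\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Lower bounds.}
Take a maximizing decomposition in Lemma~\ref{lem:dual}. Let $v_t$ be the point of $\cK_t^\bullet$ nearest to $\Pi_{\le t}y_t$, and put
\[
\bar g_t=L(v_t-\Pi_{\le t}y_t).
\]
The optimality condition for $v_t$ says that $v_t$ minimizes $\inner{\bar g_t,\cdot}$ on $\cK_t^\bullet$. By the identity in \eqref{eq:basic},
\[
\val_\bullet=\sum_t\Big(\inner{\bar g_t,v_t-y_t}-\frac{\norm{\bar g_t}^2+\norm{\bar\xi_t}^2}{2L}\Big)=\frac{\norm{\bar g}_2^2-\norm{\bar\xi}_2^2}{2L}=\cV_\bullet(\pi).
\]

In the unconstrained setting, $\bar g_t=-L\Pi_ty_t$. These vectors are orthogonal, so $\norm e_\op\le\beta$. Also $\bar u-e/L=y+\bar g/L$, and
\[
N(y+\bar g/L)\le N(y)+\norm{\bar g}_2/L=2N(y).
\]
Proposition~\ref{prop:real} now gives the lower bound in (i).

For (ii), take the orthogonal sum of $m$ consecutive copies of the scenario. Its value is $m\cV_\bullet(\pi)$. Indeed, the points contributed to $\cK_t^\bullet$ by other copies are orthogonal to $\bar g_t$, and $0$ was already available. The norm $\norm e_\op$ does not depend on $m$, while $N(\bar u-e/L)\le\norm{\bar u-e/L}_2=O(\sqrt m)$. For large $m$, Proposition~\ref{prop:real} gives $\cR_\bullet(\pi^m,\Delta_m)\ge m\cV_\bullet(\pi)-\Delta_m$.

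\paragraph{Upper bound in (i).}
Adjoin new orthonormal vectors $\bar o,\bar b_1,\ldots,\bar b_T$, and consider the profile $\pi'=(\bar u_t+\bar o,\ \bar\xi_t+\bar b_t)_t$. An instance that matches $\pi$ within $\Delta$ is an image of $\pi'$. The map $X_\star$ is a contraction on $\R^n$, and it satisfies $X_\star\bar o=o$ and $X_\star\bar b_t=\xi_t-\xi_t'$.

For $\theta>0$, $\tau\ge1$ and a positive semidefinite $\Sigma$ on $\R^n$, put
\[
\Sigma'=(1+\theta)\Sigma+2(1+1/\theta)\Big(\tau\,\bar o\bar o^\top+L^{-2}\sum_t\bar b_t\bar b_t^\top\Big).
\]
We have $\norm\xi_2^2\ge\norm{\bar\xi}_2^2-2\norm{\bar\xi}_2\sqrt{L\Delta}$. So whenever $\Sigma'$ is feasible for $\pi'$, the bound \eqref{eq:upper} is at most
\begin{equation}\label{eq:robust}
(1+\theta)\frac L2\tr\Sigma-\frac{\norm{\bar\xi}_2^2}{2L}+(1+1/\theta)(\tau+1)\Delta+\norm{\bar\xi}_2\sqrt{\Delta/L}.
\end{equation}
Feasibility will follow from the scalar inequality
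\begin{equation}\label{eq:abc}
(a+b+c)^2\le(1+\theta)a^2+2(1+1/\theta)(b^2+c^2).
\end{equation}

In the unconstrained setting, $y_t'=y_t+\bar o-\bar b_t/L$. By \eqref{eq:abc}, the matrix $\Sigma'$ is feasible with $\tau=1$ and the optimal $\Sigma$ from \eqref{eq:Vu}. Taking the infimum of \eqref{eq:robust} over $\theta$ gives
\[
\cV_\uu(\pi)+2N(y)\sqrt{L\Delta}+2\Delta+\norm{\bar\xi}_2\sqrt{\Delta/L}\ \le\ \cV_\uu(\pi)+3\sqrt{S\Delta}+2\Delta .
\]

\paragraph{Upper bound in (ii).}
Apply the same construction to $\pi^m$. Let $\Sigma$ be the direct sum of $m$ copies of an optimal matrix $\Sigma_0$ for $\pi$. In the unconstrained setting, $\Sigma'$ is feasible as before.

In the constrained setting, let $U$ consist of the comparators of the enlarged profile together with $\bar o$. This is allowed because $o\in\cW$. Consider a copy preceded by $t_0$ rounds. We transport the optimal distributions for $\pi$ to this copy by
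\[
(r,\bar u_k)\mapsto(t_0+r,\ \bar u_{t_0+k}+\bar o)\quad\text{if }r\ge1,\qquad (0,\bar u_k)\mapsto(t_0,\bar o).
\]
For $t$ in this copy and $s\le t$, the vector $y'_{ts}$ is a sum of three terms.
\begin{itemize}
\item The first is this copy of $y_{t-t_0,\,\max\{s-t_0,1\}}$.
\item The second is $\bar o$ times a number in $[0,1]$, which vanishes if $s\le t_0$.
\item The third is $-\bar b_t/L$.
\end{itemize}
Fix $s$ and sum the outer products of each term over $t\ge s$. The first terms contribute at most $\Sigma_0$ in each copy. The second terms contribute at most $T\bar o\bar o^\top$ in total, since only the copy containing $s$ is involved. By \eqref{eq:abc}, the matrix $\Sigma'$ is feasible with $\tau=T$.

In both settings, divide \eqref{eq:robust} by $m$, let $m\to\infty$, and then let $\theta\to0$. The result is $\cV_\bullet(\pi)$. \qed

\subsection{Proof of Corollary~\ref{cor:static}}

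Take a decomposition that attains $N=N(\bar\xi)$, and put $\bar u=-\frac DN\sum_s\Pi_s\bar\xi_s$. Then $\norm{\bar u}=D$ and
\[
\Pi_ty_t=-(D/N+1/L)\,\Pi_t\bar\xi_t .
\]
Hence $\sum_t\norm{\Pi_ty_t}^2=(D+N/L)^2$, which equals the upper bound on $N(y)^2$ from the triangle inequality. So this decomposition attains $N(y)$, and \eqref{eq:static} is an equality. The bound on $\beta$ follows from $\norm{\Pi_t\bar\xi_t}\le\norm{\bar\xi}_\op$. \qed

\section{Proofs for Section~\ref{sec:app}}

\subsection{A Criterion for Quadratic Bounds}

Let $\bar u,\bar\xi_1,\ldots,\bar\xi_T$ be the standard basis of $\R^{T+1}$. Every instance with a fixed comparator is an image of this profile. For $\eta>0$ and $Q\succeq0$, let $L\Sigma$ be block diagonal with blocks $1/\eta$ and $Q+I/L$. Then \eqref{eq:upper} reads
\begin{equation}\label{eq:quad}
\reg_T(u)\le\frac{\norm u^2}{2\eta}+\frac12\sum_{s,t}Q_{st}\inner{\xi_s,\xi_t}.
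\end{equation}
In the unconstrained setting, put $I_s=\{s\}$ and $\Lambda_{ss}=1$. In the constrained setting, put $I_s=\{s,\ldots,T\}$ and $\Lambda_{ts}=\Pr_{\lambda_t}(r<s)$. In both cases, feasibility means that for every $s$,
\[
\Sigma\succeq Y_s:=\sum_{t\in I_s}(\Lambda_{ts}\bar u-\bar\xi_t/L)(\Lambda_{ts}\bar u-\bar\xi_t/L)^\top .
\]

\begin{lemma}\label{lem:criterion}
The matrix $\Sigma$ is feasible if, for all $s$, all $b\in\R^T$ and all $a\in\R^T$ supported on $I_s$,
\begin{equation}\label{eq:criterion}
b^\top Qb+\frac{\norm{a-b}^2}L\ge\eta\Big(\sum_{t\in I_s}\Lambda_{ts}a_t\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $v=(x,b)\in\R\times\R^T$. Put $a_t=b_t-L\Lambda_{ts}x$ for $t\in I_s$, and $a_t=0$ otherwise. Then
\[
L\,v^\top Y_sv=\frac{\norm a^2}L=\frac{2\inner{a,b}-\norm a^2}L-2x\sum_{t\in I_s}\Lambda_{ts}a_t .
\]
Therefore
\[
L\,v^\top(\Sigma-Y_s)v=\frac{x^2}\eta+2x\sum_{t\in I_s}\Lambda_{ts}a_t+b^\top Qb+\frac{\norm{a-b}^2}L .
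\]
This is nonnegative by \eqref{eq:criterion} and completion of the square in $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}

For a finitely supported real sequence $a$, Parseval's identity and minimization at each frequency give
\begin{equation}\label{eq:envelope}
\inf_b\Big\{\gamma\int q|\hat b|^2+\frac{\norm{a-b}_2^2}L\Big\}=\int p_\gamma|\hat a|^2 .
\end{equation}
Here $b$ ranges over finitely supported real sequences on $\mathbb Z$. The pointwise minimizer $\hat a/(1+L\gamma q)$ has real coefficients because $q$ is even. Its truncations approach the infimum because $q$ is bounded.

\paragraph{Upper bound.}
Fix $T$ and $\gamma$ with $\eta:=\kappa_\bullet(p_\gamma)>0$. Let $Q$ and $P$ be the $T\times T$ Toeplitz matrices of $\gamma q$ and $p_\gamma$. Both are positive definite, since a nonzero trigonometric polynomial has finitely many zeros. In particular, the constraints $\norm u\le D$ and $V^q(u)\le V$ keep $X_\star$ bounded.

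It suffices to verify \eqref{eq:criterion}, because \eqref{eq:quad} then bounds the regret by $D^2/(2\eta)+\gamma V/2$. By \eqref{eq:envelope}, the left side of \eqref{eq:criterion} is at least $a^\top Pa$. In the unconstrained setting this equals $\eta a_s^2$, as required.

In the constrained setting, let $a^*\in\R^{\{0,\ldots,T-1\}}$ minimize $a^\top Pa$ subject to $a_0+\cdots+a_j\ge1$ for all $j<T$. Its value $\eta_T$ is at least $\eta$. The optimality conditions give multipliers $\alpha_j\ge0$ with
\[
(Pa^*)_k=\eta_T\Lambda_k,\qquad\Lambda_k=\sum_{j\ge k}\alpha_j .
\]
Taking the inner product with $a^*$ and using complementary slackness shows that $\sum_j\alpha_j=1$. The Cauchy--Schwarz inequality for $P$ then gives, for every $a$,
\begin{equation}\label{eq:cs}
a^\top Pa\ge\frac{(a^\top Pa^*)^2}{\eta_T}\ge\eta\Big(\sum_k\Lambda_ka_k\Big)^2 .
\end{equation}
Let $\lambda_t$ choose $r=\max\{t-1-j,0\}$ with probability $\alpha_j$. Then $\Lambda_{ts}=\Lambda_{t-s}$ for $1\le s\le t$. Since $P$ is Toeplitz, applying \eqref{eq:cs} to a shift of $a$ proves \eqref{eq:criterion}.

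\paragraph{Lower bound.}
Call a triple $(\theta,a,b)$ \emph{admissible} if $\theta\ge0$, the real sequences $a,b$ on $\mathbb Z$ are finitely supported, and the following holds.
\begin{itemize}
\item In the unconstrained setting, $a_0=\theta$ and $a_k=0$ for $k\ne0$.
\item In the constrained setting, $a_k=0$ for $k<0$, and $a_0+\cdots+a_j\ge\theta$ for all $j\ge0$.
\end{itemize}
The admissible triples form a convex cone. Put
\[
Z=\sup\Big\{D\theta-\frac{\norm{a-b}_2^2}{2L}:\ (\theta,a,b)\text{ admissible},\ \int q|\hat b|^2\le V\Big\}.
\]

We first show that $\cR_\bullet^q(D,V)\ge Z$. Fix a feasible triple with $a,b$ supported on $[-n,n]$, and fix $\alpha\in(0,1)$. Let $T=m+2n$ and $I=\{n+1,\ldots,n+m\}$. Decompose $H=\R^T$ along its standard basis $\varepsilon_1,\ldots,\varepsilon_T$, and take the scenario
\[
\bar u=-\frac{\alpha D}{\sqrt m}\sum_{s\in I}\varepsilon_s,\qquad
\bar g_t=\frac\alpha{\sqrt m}\sum_{s\in I}a_{t-s}\varepsilon_s,\qquad
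\bar\xi_t=\frac\alpha{\sqrt m}\sum_{s\in I}b_{t-s}\varepsilon_s .
\]
Then $\norm{\bar u}=\alpha D$ and $\norm e_2=\alpha\norm{a-b}_2$. The statistic of $\bar\xi$ equals $\alpha^2\int q|\hat b|^2\le\alpha^2V$.

For $0\le r<t$,
\[
\inner{\bar g_t,\Pi_{\le r}\bar u-\bar u}=\frac{\alpha^2D}m\sum_{s\in I,\ r<s\le t}a_{t-s}.
\]
If $t\in I$, the sum is a partial sum of $a$ and is at least $\theta$. For the other $2n$ rounds it is at least $-\norm a_1$. In the unconstrained setting $\bar g_t\in H_t$, so the same expression gives $\inner{\bar g_t,v-\bar u}$ for every $v\in\cK_t^\uu$. Hence, in both settings,
\[
\val_\bullet\ge\alpha^2\Big(D\theta-\frac{\norm{a-b}_2^2}{2L}\Big)-O(1/m).
\]

Young's convolution inequality gives $\norm e_\op\le\norm{a-b}_1/\sqrt m$. Also $N(\bar u-e/L)\le D+\norm{a-b}_2/L$. So Proposition~\ref{prop:real} applies with $\Delta\to0$ as $m\to\infty$. An instance that matches this profile within $\Delta$ has a fixed comparator, and it satisfies
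\[
\norm u\le\alpha D+\sqrt{\Delta/L},\qquad\sqrt{V^q(u)}\le\alpha\sqrt V+\sqrt{\norm q_\infty L\Delta}.
\]
It therefore belongs to the class once $m$ is large. Letting $m\to\infty$ and then $\alpha\to1$ proves $\cR_\bullet^q(D,V)\ge Z$.

If $Z=\infty$, we are done. Otherwise, $Z$ is the value of a concave maximization with one convex constraint, which holds strictly at the zero triple. Lagrangian duality gives $\gamma_0\ge0$ such that
\[
D\theta-\frac{\norm{a-b}_2^2}{2L}-\frac\gamma2\int q|\hat b|^2\le Z-\frac{\gamma_0V}2
\]
for every admissible triple when $\gamma=\gamma_0$, and hence also when $\gamma>\gamma_0$. By \eqref{eq:envelope}, for $\gamma>\gamma_0$ the supremum of the left side is
\[
\sup_{\theta\ge0}\Big\{D\theta-\frac{\theta^2\kappa_\bullet(p_\gamma)}2\Big\}=\frac{D^2}{2\kappa_\bullet(p_\gamma)} .
\]
Letting $\gamma\downarrow\gamma_0$ shows that $Z$ is at least the infimum in the theorem.

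Finally, $\kappa_\bullet$ is monotone and positively homogeneous, and $\gamma q/(1+L\gamma\norm q_\infty)\le p_\gamma\le\gamma q$. Optimizing over $\gamma$ gives the two-sided estimate. \qed

\subsection{Proof of Corollary~\ref{cor:gv} and the Entries of Table~\ref{tab}}\label{app:examples}

\paragraph{Gradient variation.}
Write $L\gamma=\rho/(1-\rho)^2$ with $\rho\in(0,1)$. The identity $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$ gives
\[
p_\gamma=\frac\rho L\Big|\frac{1-z}{1-\rho z}\Big|^2 .
\]
By Parseval's identity, $\int|(1-z)/(1-\alpha z)|^2=2/(1+\alpha)$ for $\alpha\in(0,1)$. Hence
\[
\kappa_\uu(p_\gamma)=\frac{2\rho}{L(1+\rho)} .
\]

For any $a$ in the definition of $\kappa_\cc$, the power series $\hat a\,(1-z)/(1-\rho z)$ has constant term $a_0\ge1$. So $\kappa_\cc(p_\gamma)\ge\rho/L$. Conversely, for $\rho<\alpha<1$, the series $(1-\rho z)/(1-\alpha z)$ has constant term one and nonnegative coefficients. Its truncations give $\kappa_\cc(p_\gamma)\le2\rho/(L(1+\alpha))$. Letting $\alpha\to1$ shows that $\kappa_\cc(p_\gamma)=\rho/L$.

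Now solve $\eta=\kappa_\bullet(p_\gamma)$ for $\gamma$. In the unconstrained and constrained settings, respectively,
\[
\gamma=\frac{\eta(2-\eta L)}{4(1-\eta L)^2}\qquad\text{and}\qquad\gamma=\frac\eta{(1-\eta L)^2}.
\]
In both cases $\eta$ ranges over $(0,1/L)$, and Theorem~\ref{thm:shift} gives the corollary. \qed

\paragraph{Higher differences.}
For $q=|1-z|^{2k}$, Parseval's identity gives $\kappa_\uu(q)=\binom{2k}k$. The constant term of $(1-z)^k\hat a$ shows that $\kappa_\cc(q)\ge1$. For the reverse inequality, use truncations of $(1-\alpha z)^{-k}$ and the bound $|1-z|/|1-\alpha z|\le2/(1+\alpha)$, and let $\alpha\to1$.

\paragraph{Window sums.}
For $q=|1+z+\cdots+z^{k-1}|^2$, the choice $\hat a=1$ gives $\kappa_\cc(q)\le\kappa_\uu(q)=k$. The first $k$ coefficients of $(1+\cdots+z^{k-1})\hat a$ are partial sums of $a$, so $\kappa_\cc(q)\ge k$.

\subsection{Proof of Corollary~\ref{cor:loo}}

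Take $Q=\gamma(I-A)^\top(I-A)$ and $1/\eta=1/\gamma+KL$. Let $a$ be supported on $\{s\}$. Since $A_{ss}=0$, and every row of $I-A$ has squared norm at most $K$,
\[
|a_s|=|((I-A)a)_s|\le\norm{(I-A)b}+\sqrt K\norm{a-b}.
\]
The Cauchy--Schwarz inequality gives
\[
a_s^2\le(1/\gamma+KL)\Big(b^\top Qb+\frac{\norm{a-b}^2}L\Big),
\]
which is \eqref{eq:criterion}. The claim is then \eqref{eq:quad}. \qed

\subsection{Proof of Proposition~\ref{prop:pf}}

For a sequence $v$ of vectors, write $\norm v_Q^2=\sum_{s,t}Q_{st}\inner{v_s,v_t}$. The choice of hints and $Q_{tt}\ge1$ give
\[
\sum_t\big(\norm{g_t-h_t}^2-\norm{h_t}^2\big)=\sum_t\norm{g_t}^2+2\sum_{s<t}Q_{st}\inner{g_s,g_t}\le\norm g_Q^2 .
\]
Also $\norm g_Q\le\norm\xi_Q+\norm Q_\op^{1/2}\norm{g-\xi}_2$. By \eqref{eq:basic} and \eqref{eq:opt},
\[
\reg_T(u)\le A_T(u)+B_T(u)\norm\xi_Q+B_T(u)\norm Q_\op^{1/2}\norm{g-\xi}_2-\frac{\norm{g-\xi}_2^2}{2L}.
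\]
The last two terms sum to at most $\frac L2\norm Q_\op B_T(u)^2$. \qed

\end{document}
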